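# Selfish Mining by Infinitesimal Miners: Withheld Blocks as Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of selfish mining usually fix a block's reward when it is mined. A block that contains a trade keeps changing in value while it is withheld, so its miner holds an option. We study the Proof-of-Work game in which every miner is infinitesimal, follows the longest chain, and chooses only what to put in a block and when to publish it. Broadcast is instantaneous, ties are broken uniformly, and difficulty adjusts.

If rewards are positive and fixed at mining time, nobody withholds. With options, almost all work can be lost. Suppose each block interval has one pending event, events are rarer than blocks, and miners can place all-or-nothing bets on the outcome. We prove that the equilibrium is unique and compute it. As the block reward $C$ tends to zero, miner revenue tends to a constant $M>0$, yet only a $\Theta(\sqrt{C/M})$ fraction of the work reaches the chain. An outside attacker then needs only that order of the hashrate to outgrow it. For arbitrary trades on such an event, the fraction is $O(C^{1/3})$ in every equilibrium, provided no block is worth more than $C$ before the event and some trade keeps a fixed expected upside. Finally, for a constant-depth exchange and a Brownian price, honest mining is an equilibrium exactly when the block reward is at least half the fee-free loss-versus-rebalancing per block, whatever the swap fee.

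**Keywords:** Proof-of-Work, Selfish Mining, MEV

## 1 Introduction

Two arguments offer comfort about the future of Proof-of-Work. First, a selfish miner profits by finding several blocks in quick succession, so enough decentralization should remove the incentive to withhold. Second, security is paid for by total miner revenue, so fees and Maximal Extractable Value (MEV) should be able to replace a shrinking block reward.

Bahrani, Neuder and Weinberg [2] ask how application-layer revenue changes consensus incentives, particularly once it dominates the block reward. Their reward functions are very general, but they assign each block its value at creation. They also observe that a Proof-of-Work arbitrageur would commit to the on-chain leg of a trade first and execute the off-chain leg afterwards. We start from the fact that the miner chooses how much time passes between the two legs.

**Example 1 (A block that waits for news).** A resting order is a bad deal now, but will be a bargain if a pending announcement goes one way. A miner fills the order in a block and keeps the block private. It publishes if the news is good and arrives before a rival block. Otherwise it loses only the block reward. It never needs to find a second block.

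**Example 2 (A block that waits for a price).** A miner sizes an arbitrage trade for a price that the market has not yet reached, and publishes when the market gets there. In the model of Section 6, with no block reward or swap fee and with honest rivals, this raises an infinitesimal miner's expected revenue by about 22%.

These deviations are open to everyone, so a lone attacker facing honest rivals is the wrong picture. We study the equilibrium among all miners, and find that both comforting arguments can fail.

### 1.1 Related work

Selfish mining was introduced in [6], and optimal attacks and thresholds for fixed rewards are studied in [16, 17]. Variable rewards are treated in [2, 3, 4, 5]. These withholding analyses concern one strategic miner of positive size, with block values fixed at creation. For fixed rewards, [15] sustains the honest outcome in equilibrium by changing how miners choose between forks.

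Two known effects do reach small miners. Undercutting [5] relies on strategic tie-breaking. Mining gaps [5, 9, 10, 19] rely on miners switching off to save running costs. Our miners obey the fork-choice rule and never switch off.

The closest work is by Mazorra, Öz, Schlegel and Wu [12]. They show that Ethereum's enshrined proposer-builder separation gives a builder an option to withhold a committed block. They derive the first-order condition for its trade size and describe a prediction-market strategy much like Example 1. Their option has one holder and a fixed deadline. Ours has a random number of hidden holders who race one another, and that number feeds back into the difficulty. Holding a pre-mined block for an outside gain also underlies the Finney double-spend.

Timing games in Proof-of-Stake are studied in [18], and preemption under private information in [8]. Our exchange model is a linearized form of the loss-versus-rebalancing (LVR) model of [13, 14].

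### 1.2 Summary of results

All results concern the small-miner game of Section 2, except Proposition 12, which adds one miner of positive size.

**Our main result is an exact equilibrium in which security vanishes although revenue does not.** With all-or-nothing bets on one event per round, the equilibrium is unique (Theorem 9). If events are rarer than blocks, the useful fraction of work is $\Theta(\sqrt{C/M})$ as $C\to0$, with an explicit constant (Theorem 10). If events are more frequent than blocks, the fraction stays bounded away from zero. For rare events, making withheld blocks expire after a fixed short time worsens the limit (Proposition 11). With finitely many outcomes, a miner of hashrate $\alpha$ who may use any strategy, including forks, gains only $o(\alpha)$ (Proposition 12).

**The collapse does not depend on the form of the bets.** Theorem 8 gives a cube-root bound for arbitrary trades on one rare event per round. It needs only a cap on block values before the event and one trade with a fixed expected upside.

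**For Brownian arbitrage against a constant-depth exchange, we find the exact block reward that keeps miners honest.** It is half the fee-free LVR per block (Theorem 13). We also bound the wasted work in every equilibrium of that market.

## 2 Preliminaries and model

We take the Nakamoto Consensus Game (NCG) of [2] with infinitesimal miners, as in [5], and value blocks at publication.

### 2.1 Nakamoto Consensus Game with small miners

**Rounds.** Everyone extends the *tip*, the first block published at the greatest height. Broadcast is instantaneous, and a uniform public coin chooses among simultaneous blocks. A *round* is the period during which one block is the tip, and *age* is time since the round began. Blocks are found at the points of a Poisson process of rate $\mu$, each by a different risk-neutral miner.

**Rewards.** Everyone observes a *market*, a random process independent of mining. A block found at age $t$ has contents $b$, chosen from a menu and fixed from then on. If it is published at age $u\ge t$ and wins the round, it pays $v(b,u)$, which is determined by the market up to $u$. Other blocks pay nothing.

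**Miner strategies.** A *plan* consists of contents $b$ and a stopping time $\tau\ge t$ at which to publish. Taking $\tau=\infty$ discards the block. A profile measurably assigns a plan to each age, using the public history and private coins. Unpublished blocks are invisible to others. *Honest mining* publishes the currently most valuable block at once.

Given the market path, the planned publication ages form a Poisson process. Let $\Lambda$ be its mean measure, so $\Lambda[0,u]\le\mu u$. We call expected numbers of blocks *masses*. A block published at age $u$ wins with probability
$$p(u)=e^{-\Lambda[0,u)}\,\varphi(\Lambda\{u\}),\qquad \varphi(x)=\frac{1-e^{-x}}{x},\quad \varphi(0)=1 .$$
Here $\varphi(x)$ is the chance of winning a tie against a Poisson$(x)$ number of rivals. It is strictly decreasing, and $\varphi(x)\ge 1/(1+x)\ge e^{-x}$. Hence $p$ is nonincreasing and $p(u)\ge e^{-\Lambda[0,u]}\ge e^{-\mu u}$. We set $p(\infty)=0$.

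A plan's *payoff* is the expectation of $p(\tau)v(b,\tau)$, given the market at age $t$. By the Mecke formula [11, Theorem 4.1], every nonnegative or integrable function $\Phi$ of a plan and the market satisfies
$$\mathbb E[\Phi(\text{winning plan})]=\mu\int_0^\infty \mathbb E[p(\tau_t)\,\Phi(b_t,\tau_t)]\,dt. \tag{1}$$

**Definition 3 (Equilibrium).** A profile is an *equilibrium at rate $\mu$* if almost every miner's plan maximizes its payoff. It is an *adjusted equilibrium* if, in addition, the expected duration of the first $n$ rounds is $(1+o(1))n$.

Uniqueness always refers to the distribution of plans, up to null sets.

### 2.2 Notes on model

**Difficulty adjustment and security.** As in [2], difficulty settles where the chain grows at rate 1. Thus $\mu\ge1$, and a fraction $1/\mu$ of the work reaches the chain. Consider an outside attacker with a fraction $\beta$ of the combined hashrate, mining secretly at the prevailing difficulty. It finds blocks at rate $\mu\beta/(1-\beta)$, so it outgrows the public chain whenever
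$$\beta>\frac1{1+\mu}. \tag{2}$$

**Fork choice.** We hold fork choice at its prescribed behavior. We make no claim about equilibria in which miners coordinate to punish particular blocks.

## 3 Reward functions: properties and examples

We first show that a small miner waits only if its block can change in value.

**Lemma 4 (No idle waiting).** In equilibrium, almost no miner publishes at a negative value. If a block's value is known to be constant and positive from a stopping time $\rho\ge t$ onward, then almost every such block is published by $\rho$.

*Proof.* The first claim holds because $p>0$ at finite ages.

For the second, fix the market path. Call $u$ *lonely* if $\Lambda(u-\eta,u]=0$ for some $\eta>0$. The union of the corresponding open intervals is $\Lambda$-null. It omits only countably many lonely points, each of mass zero. So almost no miner plans to publish at a lonely age.

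If $\rho<\tau<\infty$ and $\tau$ is not lonely, then $\Lambda(\rho,\tau]>0$, and so $p(\tau)<e^{-\Lambda[0,\rho]}\le p(\rho)$. The same holds if $\tau=\infty$. Replacing $\tau$ by $\min(\tau,\rho)$ is therefore a strict improvement. ∎

In particular, positive rewards that are fixed at mining time give immediate publication and $\mu=1$, however volatile they are. In the next class of markets, values change just once.

**Definition 5 (Event market).** In each round an event occurs at age $\theta\sim\mathrm{Exp}(\nu)$ and reveals an independent outcome $X$. Nothing else is observed, and the market restarts with each round. Contents $b$ are worth $c(b)$ before $\theta$ and $w(b,X)$ from $\theta$ on. Their *upside* is $G(b)=\mathbb E[w(b,X)^+]<\infty$. Menus may depend on age.

For $C,E>0$, this is a *$(C,E)$-market* if $c(b)\le C$ for all $b$ and every menu before the event has an entry with upside at least $E$.

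This allows divisible trades, arbitrary price impact and arbitrary jump distributions. Under honest mining the reward is static in the sense of [2]. The following special case is a version of their Bernoulli rewards in which the opportunity can be anticipated.

**Definition 6 (Betting market).** There are finitely or countably many outcomes $k$, with probabilities $\pi_k>0$ and prizes $E_k>0$, where $\bar E=\sum_k\pi_kE_k<\infty$. A *plain block* is always worth $C>0$. A *bet on $k$* is worth $C+E_k$ once the event has occurred with outcome $k$, and has negative value otherwise. Every menu consists of these blocks.

Our last market is a form of the discrete LVR of [2].

**Definition 7 (Arbitrage market).** Let $d$ be the external price of an asset minus its price on an on-chain exchange. It starts at $0$ and moves as a Brownian motion with variance $\sigma^2>0$ per unit time. A block's contents are a trade that moves the exchange price by $\Delta\in\mathbb R$. With depth $L>0$, swap fee $f\ge0$ and block reward $C\ge0$, the block is worth
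$$C+L\left(\Delta d-\tfrac12\Delta^2-f|\Delta|\right).$$
When it wins, $d$ becomes $d-\Delta$. We write $\ell=L\sigma^2/2$ for the fee-free LVR per unit time.

## 4 Selfish mining in event markets

For $\nu<1$, define
$$T_\nu=\frac1\nu\ln\frac1{1-\nu}>1 .$$
This is the age at which $\mathbb E[\min(\theta,T_\nu)]=1$.

**Theorem 8.** Consider any equilibrium at rate $\mu$ of a $(C,E)$-market. In a given round, let $u_0$ be the essential infimum of the ages at which miners plan to publish if the event has not occurred. If $u_0<\infty$, then
$$\frac{\nu E}{C}\le(\nu+2\mu)(2+2\mu u_0)^2. \tag{3}$$
Consequently, if $\nu<1$, every adjusted equilibrium satisfies
$$\mu\ge\left(\frac{\nu E}{48\,T_\nu^2\,C}\right)^{1/3}.$$

The difficulty is that miners might publish cheaply because they expect a burst of other hidden blocks. We find a publication age that is not followed by a burst.

*Proof.* A plan made before the event has a *deadline* $u\in[t,\infty]$, at which it publishes if the event has still not occurred. Let $H(u)\le\mu u$ be the mass of deadlines in $[0,u]$, and put $S(u)=e^{-\nu u-H(u)}$.

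If the event occurs at age $x$, a holder of $b$ does best to publish at once when $w(b,X)>0$. The tie has mass at most $\mu x$. Given that the round is still running, the holder therefore receives an amount $q_b(x)$ with
$$\frac{G(b)}{1+\mu x}\le q_b(x)\le G(b).$$
Up to the common factor $e^{\nu t}$, the plan's payoff is
$$\nu\int_t^u S(x)q_b(x)\,dx+c(b)\,e^{-\nu u-H(u-)}\varphi\big(H(u)-H(u-)\big), \tag{4}$$
with no second term if $u=\infty$.

*Step 1: $H$ is continuous.* Every miner can secure a positive payoff by taking upside at least $E$ and $u=\infty$. An optimal plan with a finite deadline must then have $c(b)>0$. Otherwise its positive payoff would imply $G(b)>0$, and $u=\infty$ would be strictly better. If $H$ had an atom at $u$, almost all miners with that deadline would have $t<u$. By (4), they would gain from a slightly earlier deadline. So $H$ is continuous, and the second term of (4) is at most $CS(u)$.

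*Step 2: an inequality at every publication age.* Let $I(u)=\int_u^\infty S(x)/(1+\mu x)\,dx$, and take an optimal plan $(t,b,u)$ with $u<\infty$. Removing its deadline does not help, so
$$\nu G(b)I(u)\le CS(u).$$
Switching to upside at least $E$ with no deadline does not help either, so
$$\nu E\,I(t)\le CS(u)+\nu G(b)(1+\mu u)\big(I(t)-I(u)\big).$$
Use the first inequality if $G(b)(1+\mu u)>E$, and the second otherwise. In both cases,
$$\nu E\,I(u)\le C(1+\mu u)S(u). \tag{5}$$
By continuity, (5) holds on the whole support of $dH$.

*Step 3: an age with no burst after it.* Let $u$ maximize $H(u)-2\mu u$ over that support. A maximizer exists because this function is continuous and at most $-\mu u$. Comparing with $u_0$ gives $-2\mu u_0\le-\mu u$, so $u\le 2u_0$.

Since $H$ is constant off the support, $H(x)-H(u)\le2\mu(x-u)$ for all $x\ge u$. By Jensen's inequality,
$$I(u)\ge S(u)\int_0^\infty\frac{e^{-(\nu+2\mu)y}}{1+\mu u+\mu y}\,dy\ge\frac{S(u)}{(\nu+2\mu)(2+\mu u)}.$$
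Together with (5), this proves (3).

*Step 4: difficulty adjustment.* Suppose the bound on $\mu$ fails. Since $\mu\ge1>\nu$ and $T_\nu>1$,
$$(\nu+2\mu)(2+2\mu T_\nu)^2\le48\mu^3T_\nu^2<\nu E/C .$$
By (3), there is a $T'>T_\nu$ such that $u_0\ge T'$ in every round. Each round then lasts at least $\min(\theta,T')$, whose mean exceeds 1. This is a contradiction. ∎

Inequality (3) holds at every rate $\mu$, so a different difficulty rule cannot avoid the problem. If $\mu$ is held fixed as $C\to0$, then $u_0\to\infty$ and the chain slows to at most the event rate.

The bound on $\mu$ uses $c(b)\le C$ only for blocks found before age $2T_\nu+1$. It therefore also covers linear-in-time fees, with $C$ including the fees accrued by that age.

## 5 Selfish mining with all-or-nothing bets

We now solve the betting market exactly. Put $a_k=\pi_k(C+E_k)$. If the rival bets on $k$ have mass $z$ when the event arrives, a bet on $k$ earns $a_k\varphi(z)$ in expectation.

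We split a total mass $s$ so as to equalize these earnings. For a level $\omega\in(0,\max_k a_k]$, set $z_k=\varphi^{-1}(\min(1,\omega/a_k))$. Finitely many $z_k$ are nonzero. Their sum is continuous and strictly decreasing in $\omega$, from $\infty$ to $0$. So each $s\ge0$ determines a level $\omega(s)$ and a unique split $s=\sum_kz_k(s)$ with
$$a_k\varphi(z_k(s))\le\omega(s),\qquad\text{with equality if }z_k(s)>0 .$$
The function $\omega$ is continuous and strictly decreasing to $0$. Each $z_k$ is nondecreasing, and hence 1-Lipschitz.

Summing over $k$ gives $s\,\omega(s)=\sum_ka_k(1-e^{-z_k(s)})\le C+\bar E$. If $s\to\infty$ and $C\to0$, then $\omega(s)\to0$ and every $z_k(s)\to\infty$. Dominated convergence then gives
$$s\,\omega(s)\to\bar E. \tag{6}$$

### 5.1 The equilibrium at a fixed difficulty

Let $s^*$ be the least $s\ge0$ with $\nu\,\omega(s)\le(\nu+\mu)C$, and let $T=s^*/\mu$.

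**Theorem 9.** At every rate $\mu$, the betting market has exactly one equilibrium:

1. Before the event, a miner at age $t<T$ bets and withholds, choosing $k$ with probability $z_k'(\mu t)$.
2. Before the event, a miner at age $t>T$ publishes a plain block at once.
3. At the event, all correct bets are published. Any later miner publishes the correct bet at once.

*Proof.* By Lemma 4, plain blocks are published at once, and bets are published as soon as they are correct and never otherwise. After the event the correct bet is the most valuable block. This gives item 3.

It remains to determine contents before the event. Let $s_k(t)$ be the mass of bets on $k$ found by age $t$, and let $s=\sum_ks_k$. These functions are Lipschitz. The mass of plain blocks is $\mu t-s(t)$. Put
$$S(t)=e^{-(\nu+\mu)t+s(t)},\qquad q_k(t)=a_k\varphi(s_k(t)),\qquad F_k(t)=\nu\int_t^\infty S(u)q_k(u)\,du .$$
Up to a common factor, a bet on $k$ pays $F_k(t)$ and a plain block pays $CS(t)$.

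*Step 1: bets follow the split $z$.* Suppose $s_k(t_0)>0$ and $q_j(t_0)>q_k(t_0)$. Let $t_1$ be the first age with $s_k(t_1)=s_k(t_0)$. Bets on $k$ are made arbitrarily soon before $t_1$, so $F_k(t_1)\ge F_j(t_1)$. Also $q_j(t_1)\ge q_j(t_0)>q_k(t_1)$.

Since $(F_k-F_j)'=\nu S\,(q_j-q_k)$, we have $F_k>F_j$ on some maximal interval $(t_1,t_2)$. Nobody bets on $j$ in this interval. So $q_j$ is constant there, $q_k$ is nonincreasing, and $F_k-F_j$ is increasing. This forces $t_2=\infty$ and contradicts $F_k-F_j\to0$.

Hence $s_k(t)=z_k(s(t))$. An outcome with the largest $a_k$ attains the level $\omega(s(u))$ at every age $u$. The best bet therefore pays $S(t)W(t)$, where
$$W(t)=\nu\int_t^\infty e^{-(\nu+\mu)(u-t)+s(u)-s(t)}\,\omega(s(u))\,du .$$
Miners bet if $W(t)>C$ and publish a plain block if $W(t)<C$.

*Step 2: $s$ never exceeds $s^*$.* Suppose $s_\infty=\lim_t s(t)>s^*$. If $s_\infty=\infty$, then $W(t)\le\omega(s(t))\to0$. Otherwise $W(t)\to\nu\omega(s_\infty)/(\nu+\mu)<C$. Some bets are made, so in both cases there is a last age $t_1$ with $W(t_1)\ge C$. No bets are made after it. Thus $s(t_1)=s_\infty$ and $W(t_1)=\nu\omega(s_\infty)/(\nu+\mu)<C$, a contradiction.

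*Step 3: everyone bets until $s$ reaches $s^*$.* Suppose $s(t)<s^*$. For $u\ge t$ we have $s(t)\le s(u)\le s^*$, and the second inequality is strict near $t$. Hence $W(t)>\nu\omega(s^*)/(\nu+\mu)=C$. It follows that $s(t)=\min(\mu t,s^*)$, which proves uniqueness.

Conversely, in the stated profile $W>C$ before $T$, by the calculation in Step 3. After $T$, we have $W=\nu\omega(s^*)/(\nu+\mu)\le C$. Every outcome that is bet on stays at the level $\omega$ from then on, so it is a best bet. The publication rules are optimal because $p$ is nonincreasing. ∎

### 5.2 The equilibrium after difficulty adjustment

**Theorem 10 (Square-root law).** Fix $\nu$ and the pairs $(\pi_k,E_k)$ of a betting market. For each $C>0$ there is exactly one adjusted equilibrium.

1. It is honest mining if and only if $\nu\max_ka_k\le(1+\nu)C$.
2. If $\nu>1$, then $\mu\le\nu/(\nu-1)$ for every $C$.
3. If $\nu<1$ and $C\to0$, then $T\to T_\nu$, total revenue per unit time tends to $M=\nu\bar E$, and
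$$\frac1\mu=(1+o(1))\sqrt{\frac{T_\nu\,C}{M}} .$$

*Proof.* The mean round length is $D(\mu)=\int_0^\infty\mathbb E[e^{-\Lambda[0,t]}]\,dt$. Let $y_k(s)=s-z_k(s)$ be the mass of bets that lose when the outcome is $k$. This function is nondecreasing and 1-Lipschitz. By Theorem 9,
$$\Lambda[0,t]=\begin{cases}(\mu t-s^*)^+ & t<\theta,\\ \mu t-y_X(\min(\mu\theta,s^*)) & t\ge\theta.\end{cases}$$
The quantity $s^*$ is continuous and nonincreasing in $\mu$. Raising $\mu$ by $\varepsilon$ raises $\mu t$ by $\varepsilon t$ and raises the $y_X$ term by at most $\varepsilon\theta$. So $D$ is continuous and strictly decreasing.

Moreover, $D(\mu)\ge1/\mu$, with equality exactly when $s^*=0$, as happens for large $\mu$. Hence $D(\mu)=1$ has a unique solution. That solution is honest exactly when $s^*=0$ at $\mu=1$, which is item 1.

A round cannot end before $\min(\theta,T)$, and it ends no later than the first block found after that age. Therefore
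$$\frac{1-e^{-\nu T}}{\nu}\le1\le\frac{1-e^{-\nu T}}\nu+\frac1\mu. \tag{7}$$
The right inequality gives item 2.

Now let $\nu<1$. The left inequality gives $T\le T_\nu$. For any fixed outcome $k$,
$$(\nu+\mu)C\ge\nu\,\omega(\mu T)\ge\frac{\nu\pi_kE_k}{1+\mu T_\nu}.$$
So $\mu\to\infty$ as $C\to0$. Then (7) gives $T\to T_\nu$, and $s^*=\mu T\to\infty$. Since $s^*>0$, we have $(\nu+\mu)C=\nu\omega(s^*)$. Multiplying by $s^*$ and using (6),
$$(\nu+\mu)\,\mu\,T\,C\to\nu\bar E,$$
which is the stated asymptotic.

Finally, the prize is collected exactly when the event precedes the first plain block. This has probability $1-e^{-\nu T}+e^{-\nu T}\nu/(\nu+\mu)$, which tends to $\nu$. So revenue tends to $\nu\bar E$. ∎

The limit depends on the prizes only through their mean. It does not matter how hard the outcome is to guess, because the withheld blocks eventually cover every likely outcome.

### 5.3 Numerical results and discussion

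**Attack thresholds.** Take one outcome, and let $\nu\to0$ with $M$ fixed. The adjustment condition becomes $T+1/\mu=1$. For $M\ge C$, this gives $M/C=\mu/\varphi(\mu-1)$.

| $M/C$ | $\le1$ | 3.2 | 6.9 | 12.6 | 72 |
|---|---|---|---|---|---|
| Work that reaches the chain | 100% | 50% | 33% | 25% | 11% |
| Attack threshold (2) | 50% | 33% | 25% | 20% | 10% |

These figures illustrate the model and are not estimates for Bitcoin today.

Suppose also that installed hashrate is proportional to revenue. In the limit of Theorem 10(3), the work on the chain is then proportional to $M/\mu\sim\sqrt{T_\nu CM}$. The effective security budget scales as the geometric mean of the block reward and MEV, although miners are paid their sum.

**Expiring blocks.** Freshness rules are a familiar defense against withholding [7], and a shorter window helps in the setting of [12]. Suppose the protocol could reject every block published more than $\delta$ after it was found. A bet on $k$ then pays at most $\nu\delta a_k$, so honest mining is an equilibrium if $\nu\delta\max_ka_k\le C$. But for fixed $\delta<T_\nu$ and small $C$, the rule makes matters worse.

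**Proposition 11.** Fix $\delta>0$ and a betting market with $\nu<1$. Under the expiry rule, any adjusted equilibria satisfy $\mu\ge(1-o(1))\sqrt{M/(\delta C)}$ as $C\to0$.

*Proof.* Lemma 4 still applies, so plain blocks are published at once. At any age before the event, the unexpired bets have masses $s_k$ summing to at most $\mu\delta$. Some $k$ then has $a_k\varphi(s_k)\ge\omega(\mu\delta)$.

Bet on this $k$, and count only the case where the event arrives within $\delta$ and before another block is found. Given that the round is running, the bet pays at least
$$\frac{\nu}{\nu+\mu}\left(1-e^{-(\nu+\mu)\delta}\right)\omega(\mu\delta).$$
If this exceeded $C$, nobody would choose a plain block, and rounds would last at least $1/\nu>1$ on average. So it is at most $C$. This forces $\mu\to\infty$, and (6) gives the claim. ∎

**Miners of positive size.** The equilibrium approximately survives the full strategy space of the NCG. Give a fraction $\alpha$ of the hashrate to one miner who may extend any block and keep private chains. The small miners keep their plans. A new round begins whenever the public height increases, and difficulty readjusts so that height grows at rate 1. A block that wins the round in which it was found is valued as before. Any other block on the chain may have any value up to $C+\max_kE_k$.

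**Proposition 12.** Fix a betting market with finitely many outcomes, and let $\Pi$ be total revenue per unit time in its adjusted equilibrium. As $\alpha\to0$, the large miner earns at most $(1+o(1))\,\alpha\Pi$ per unit time, uniformly over its strategies.

The proof is in Appendix A.1.

## 6 Selfish mining with arbitrage rewards

In the arbitrage market, an honest block is worth
$$g(d)=C+\tfrac L2h(d)^2,\qquad h(d)=(|d|-f)^+ .$$

**Theorem 13.** In the arbitrage market:

1. For every swap fee $f\ge0$, honest mining is an adjusted equilibrium if and only if $C\ge\ell/2$.
2. If $f=0$, every adjusted equilibrium has $\mu\le(C+\ell)/(C+\ell/6)\le6$.
3. If $f>0$, $L$ and $\sigma$ are fixed, every sequence of adjusted equilibria with $C\to0$ has $\liminf\mu\ge f^2/(72\sigma^2)$.

*Proof of item 1.* Against honest rivals $\mu=1$, so waiting for time $u$ multiplies the winning probability by $e^{-u}$. We use the classical argument for a perpetual option.

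Fix $\Delta\ne0$ and put $r_0=L|\Delta|\sigma/\sqrt2$. The block's value $V_u$ is a Brownian motion with variance $2r_0^2$ per unit time. Let $r=\max(r_0,V_0)$. Then $e^{-u}\,r\,e^{V_u/r-1}$ is a nonnegative supermartingale that dominates $e^{-u}V_u$. Its initial value is attained by publishing when $V$ first reaches $r$. So it is optimal to publish when $d$ first reaches some target $z$. For $\Delta=0$ the same holds with $z=d$.

The best trade for target $z$ is worth $g(z)$ there. The hitting time $\tau_z$ satisfies $\mathbb E[e^{-\tau_z}]=e^{-\sqrt2|z-d|/\sigma}$. The best response therefore pays
$$\sup_z\; g(z)\,e^{-\sqrt2|z-d|/\sigma}. \tag{8}$$
This equals $g(d)$ for all $d$ exactly when $|g'|\le\sqrt2\,g/\sigma$ everywhere, that is, when
$$C\ge\max_{x\ge0}\left(\frac{L\sigma x}{\sqrt2}-\frac{Lx^2}2\right)=\frac{L\sigma^2}4=\frac\ell2 .$$
Otherwise (8) exceeds $g(d)$ on an open set of values of $d$, which a positive mass of miners encounter. ∎

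Items 2 and 3 are proved in Appendix A.2.

For Example 2, take $C=f=0$. When a block is found, $x=\sqrt2|d|/\sigma$ is a standard exponential variable, and honest mining pays $\ell x^2/2$, with mean $\ell$. For $x<2$, (8) raises this to $2\ell e^{x-2}$. The new mean is $9\ell/e^2\approx1.22\,\ell$.

A large swap fee makes the arbitrage revenue of honest miners small [13], but by item 1 it does not lower the block reward needed to keep them honest. Since $\sigma^2$ is the price variance per block, the bound in item 3 grows as blocks get faster.

## 7 Conclusion and future work

For small miners who follow the longest chain, the important property of a reward is whether it can change after the block is mined. Positive rewards that cannot change produce no withholding. Rewards that can change may cause nearly all work to be discarded, with no large miner present.

*Existence and rates.* We prove existence for betting markets and for arbitrage markets with $C\ge\ell/2$. Theorem 8, Proposition 11 and items 2 and 3 of Theorem 13 constrain every equilibrium but do not construct one. We also do not know whether the exponent $1/3$ in Theorem 8 can be raised to $1/2$.

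*Defenses and measurement.* Applications might weaken the option by requiring trades to commit to recent external data. It would also be useful to measure how much of today's MEV can be captured by a block built before the opportunity appears.

## A Omitted proofs

### A.1 Proof of Proposition 12

Let $\mu$, $T$ and $\Lambda$ describe the original equilibrium. Let $\mu'\ge1$ be the new total rate, and let $m=(1-\alpha)\mu'$ be the small miners' rate. Implied constants depend only on the market.

*The difficulty barely moves.* A round's *natural length* is the age at which the small miners alone would end it. Its mean is
$$D_m=\int_0^\infty\mathbb E\big[e^{-(m/\mu)\Lambda[0,t]}\big]\,dt,$$
which is continuous and strictly decreasing in $m$, with $D_\mu=1$. The natural length is at most $T$ plus an $\mathrm{Exp}(m)$ variable, so its second moment is bounded.

Run the game to height $n$. This takes expected time $(1+o(1))n$ and at most $n$ rounds. No round exceeds its natural length, so Wald's identity gives $D_m\ge1$. Hence $m\le\mu$, and the large miner finds $O(\alpha n)$ blocks in expectation.

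Each of these blocks cuts short at most one round and skips at most one height. By Cauchy–Schwarz, the expected time removed from the cut rounds is $O(\sqrt\alpha\,n)$. Thus $D_m\le1+O(\sqrt\alpha)$, and both $m$ and $\mu'$ tend to $\mu$.

Now divide the large miner's blocks on the chain into maximal runs of consecutive blocks. The last block of each run was the tip at some time.

*Runs of length $j\ge2$.* Divide time into *cells*. Each cell lasts for time $T$ and then until the next block found by a small miner. The public height increases in every cell, because a small miner at an age above $T$ publishes at once. Cell lengths are i.i.d., have an exponential moment, and are independent of the times at which the large miner finds blocks.

Suppose the run's parent has height $i$. The public height was at least $i$ when the run's first block was found, and at most $i+j$ when its last block was found. So the run was found within $j+2$ consecutive cells.

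Let $N$ count the large miner's blocks in a given window of $j+2$ cells, of total length $Z$. For suitable constants $\eta$ and $K$,
$$\Pr[N\ge k]\le\frac{\mathbb E[(\alpha\mu'Z)^k]}{k!}\le\left(\frac{\alpha\mu'}\eta\right)^k\mathbb E[e^{\eta Z}]\le\left(\frac{\alpha\mu'}\eta\right)^kK^{j+2}.$$
Runs of length $j$ that start in the window's first cell contain at most $N\cdot\mathbf 1[N\ge j]$ blocks. Summing expectations over $j\ge2$ gives $O(\alpha^2)$ blocks per cell. There are $O(1)$ cells per unit time and block values are bounded above, so these runs earn $O(\alpha^2)$ per unit time.

*Runs of length one.* Such a block won the round in which it was found. Let $A(m)$ be the integral over ages of a small miner's expected best payoff against rivals of rate $m$. The large miner's private information is independent of the round's market and of the small miners' blocks, so it acts only as private randomness. These runs therefore earn at most $\alpha\mu'A(m)$ per round.

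As $m\to\mu$, winning probabilities converge uniformly. For a block found at age $t$, they are at most $e^{-m(t-T)^+}$. So $A(m)\to A(\mu)$, and $\mu A(\mu)=\Pi$ by (1). There is at most one round per unit time on average, which gives the claim. ∎

### A.2 Proof of Theorem 13, items 2 and 3

In a given round, let $\tau$ be its length, $\Delta$ the winning trade, and $d_t$ the price gap at age $t$, before that trade. Write $\langle\cdot\rangle$ for the expectation averaged over the first $n$ rounds. Thus $\langle\tau\rangle\to1$, and each round has finite expected length.

*Two accounting inequalities.* Put $Y=\operatorname{sgn}(\Delta)\,d_\tau-f$, so that the winner receives $C+L(|\Delta|Y-\Delta^2/2)$. No miner gains by rescaling its trade while keeping its stopping time. Integrating this first-order condition with (1) gives
$$\mathbb E[Y\mid\Delta]=|\Delta|\quad\text{on }\{\Delta\ne0\}. \tag{9}$$
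All second moments are finite, by induction over rounds. Indeed $\mathbb E d_\tau^2=\mathbb E d_0^2+\sigma^2\,\mathbb E\tau$, and (9) gives $\mathbb E\Delta^2\le\mathbb EY^2$.

By (9), $\mathbb E[d_\tau^2-(d_\tau-\Delta)^2]=\mathbb E[\Delta^2+2f|\Delta|]$. Telescoping over rounds yields
$$\langle\Delta^2\rangle+2f\langle|\Delta|\rangle\le\sigma^2\langle\tau\rangle. \tag{10}$$
Again by (9), the winner's expected reward is $C+\frac L2\mathbb E\Delta^2$. Every miner could publish an honest block at once, and $\Lambda$ has only countably many atoms. So (1) and (10) give
$$\mu\left\langle\int_0^\tau g(d_t)\,dt\right\rangle\le C+\tfrac L2\langle\Delta^2\rangle\le C+\ell\langle\tau\rangle. \tag{11}$$

*Item 2.* We use a fourth-moment bound, whose constant is the one for threshold sampling in [1]. Condition on the start of the round. For bounded $\tau$, Itô's formula and Jensen's inequality give
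$$6\sigma^2\,\mathbb E\int_0^\tau d_t^2\,dt=\mathbb Ed_\tau^4-d_0^4\ge(d_0^2+\sigma^2\,\mathbb E\tau)^2-d_0^4\ge\sigma^4(\mathbb E\tau)^2 .$$
Monotone convergence extends the outer inequality to all $\tau$. With $f=0$, (11) and Jensen's inequality give
$$\mu\left(C\langle\tau\rangle+\ell\langle\tau\rangle^2/6\right)\le C+\ell\langle\tau\rangle.$$
Letting $n\to\infty$ proves item 2.

*Item 3.* We may pass to a subsequence on which $\mu$ converges to its lower limit, and assume that limit is finite. Call a trade *small* if $L\Delta^2/2\le C$. By the first-order condition, a miner with a small trade has payoff at most $2C$.

A miner at age $t$ can instead target the nearer of $\pm(f+\sigma)$, or publish at once if $|d|\ge f+\sigma$. Its block is then worth at least $\ell$ at publication. Since $p(u)\ge e^{-\mu u}$, this plan pays at least
$$\ell\exp\left(-\mu t-\sqrt{2\mu}\,(f+\sigma)/\sigma\right).$$
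Fix $A>1$. Once $C$ is small enough, no small trade is chosen before age $A$. Any other trade has nonnegative value only if $Y>0$. By Lemma 4, such a winner has $|d_\tau|>f$ and $h(d_\tau)=Y$.

Let $\xi\le\tau$ be the age of the first block found in the round. We show that $|d_\xi|$ must on average be close to $f$.

First, let $\zeta$ be the time after $\xi$ until $|d|\ge f$. Then $\tau\ge\min(\zeta,A)$, and
$$\sigma^2\,\mathbb E[\zeta\mid d_\xi]=(f^2-d_\xi^2)^+\ge f\,(f-|d_\xi|)^+ .$$
The second moment of $\zeta$ is bounded in terms of $f$ and $\sigma$. Hence
$$f\,\langle(f-|d_\xi|)^+\rangle\le\sigma^2\langle\tau\rangle+O(1/A). \tag{12}$$

Second, $h$ is convex. Optional stopping, (9) and Cauchy–Schwarz give
$$\langle h(d_\xi)\rangle\le\langle h(d_\tau)\rangle\le\langle|\Delta|\rangle+\sqrt{\langle\mathbf 1[\tau\ge A]\rangle\,\langle h(d_\tau)^2\rangle}.$$
The first factor under the root is at most $\langle\tau\rangle/A$. For the second, $(h^2)''\le2$ gives $\mathbb Eh(d_\tau)^2\le\mathbb Eh(d_\xi)^2+\sigma^2\,\mathbb E\tau$. Also $\mathbb Eh(d_\xi)^2=\mu\,\mathbb E\int_0^\xi h(d_t)^2\,dt$, whose average is bounded by (11). So the second factor is bounded, and (10) gives
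$$f\,\langle h(d_\xi)\rangle\le\tfrac12\sigma^2\langle\tau\rangle+O(A^{-1/2}). \tag{13}$$

Adding (12) and (13),
$$f\,\big\langle\,\big||d_\xi|-f\big|\,\big\rangle\le\tfrac32\sigma^2\langle\tau\rangle+O(A^{-1/2}).$$

On the other hand, $\xi$ is an $\mathrm{Exp}(\mu)$ variable independent of the price. Given $d_0$, the variable $d_\xi$ has a Laplace density bounded by $\kappa/2$, where $\kappa=\sqrt{2\mu}/\sigma$. So $\Pr\big[\big||d_\xi|-f\big|\le x\big]\le2\kappa x$, and $\mathbb E\big||d_\xi|-f\big|\ge1/(4\kappa)$.

Let $n\to\infty$, then $C\to0$, then $A\to\infty$. The limiting rate satisfies $f\sigma/(4\sqrt{2\mu})\le\frac32\sigma^2$, that is, $\mu\ge f^2/(72\sigma^2)$. ∎
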